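\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\ve}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The worst-case exponent of transient growth for $n$ linear
differential equations with one constant delay is of order $n^{3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of $n$ linear ordinary differential equations with bounded,
constant coefficients and stability margin $\delta$ can amplify its
initial data by a factor of order $\delta^{1-n}$, and no more. We ask
what replaces the exponent $n-1$ for the delay differential equation
$\dot u(t)=Au(t)+Bu(t-\tau)$. We show that the largest possible
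multiplicity of a rightmost characteristic root is $n\sqrt r$, up to
absolute constant factors, when $B$ is allowed rank at most $r$,
$1\le r\le n$. Consequently the worst-case exponent of transient growth
as $\delta\to0$ has the same order, provided that the bound on
$\tau\|A\|$ and $\tau\|B\|$ is large enough in terms of $n$. With no
restriction on the rank, the order is $n^{3/2}$. If $A$ has no
eigenvalues in the open right half-plane, the exponent is at most
$n+r-2$. A real $2\times2$ system with a fivefold rightmost root
illustrates the results.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Solutions of a stable linear system can become very large before they
decay, and if the system is the linearization of a nonlinear model, this
growth may matter more than the eventual decay~\cite{TE}. For an
ordinary differential equation (ODE) $\dot u=Au$ in $\bbC^n$, it is well
known how bad the effect can be. If $\|A\|$ is bounded and every
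eigenvalue has real part at most $-\delta$, then
$\sup_t\|e^{tA}\|=O(\delta^{1-n})$ as $\delta\to0$~\cite{VL}, and a
shifted Jordan block attains this rate.

In this paper we ask the same question for the delay differential
equation (DDE)
\begin{equation}\label{eq-dde}
 \dot u(t)=Au(t)+Bu(t-\tau),\qquad
 A,B\in\bbC^{n\times n},\quad \operatorname{rank}B\le r,
\end{equation}
where $\tau>0$ and $1\le r\le n$. The question is prompted by the work
of Hood and Bindel~\cite{HB}, who bound the fundamental solution of a
given equation~(\ref{eq-dde}) from above and below using the inverse of
$T(z)=zI-A-Be^{-\tau z}$. Their upper bounds are set up for equations in
which $A$, as well as $T$, is stable. We would like to know how large
the growth can be in the worst case, and whether the assumption on $A$
excludes the worst equations.

The answers depend on the multiplicity that a \emph{rightmost}
eigenvalue of $T$ can have. A theorem of P\'olya and Szeg\H{o}~\cite{PS}
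bounds the multiplicity of every eigenvalue by
\begin{equation}\label{eq-PS}
 n+rn-r(r-1)/2,
\end{equation}
which equals $n(n+3)/2$ for $r=n$; see~\cite{BN} for the attainability
of such bounds. For $r=1$ the bound is $2n$, and Mazanti, Boussaada, and
Niculescu~\cite{MBN} proved that a real root of this multiplicity exists
for a suitable scalar equation of order $n$ and is then rightmost. This
property, called multiplicity-induced dominancy, has also been studied
for neutral equations~\cite{BMN} and for scalar first-order equations
with two delays~\cite{FMBCN}. For general matrices $B$, the best bounds
we know of in the literature are these two, one linear and one quadratic
in $n$.

Neither has the right order. We prove that a rightmost eigenvalue has
multiplicity at most $Cn\sqrt r$, with $C$ an absolute constant, and we
construct real equations for which $T(z)^{-1}$ has a rightmost pole of
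order at least $n\sqrt r/100$. As the stability margin tends to zero,
the exponent of worst-case transient growth is therefore of order
$n\sqrt r$, once the bound on the coefficients is large enough in terms
of $n$ to admit our examples. When $A$ is stable the exponent is at most
$n+r-2$. Thus, for large $r$, the most extreme transients occur only in
systems that are stabilized by their delay term.

The paper proceeds as follows. Section~\ref{sec-prelim} fixes notation
and relates transient growth to multiplicities. Section~\ref{sec-stable}
treats the case of stable $A$. The general upper bound is proved in
Section~\ref{sec-upper}, and Section~\ref{sec-lower} contains the
matching lower bound and a small example. Section~\ref{sec-conc}
concludes.

\section{Preliminaries}
\label{sec-prelim}

We use the 2-norm for matrices and write $z=x+iy$. The eigenvalues of
$T$ are the zeros of $\det T$. The \emph{multiplicity} of an eigenvalue
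is its order as a zero of $\det T$, and its \emph{index} is its order as
a pole of $T^{-1}$. By Cramer's rule the index is at most the
multiplicity. The spectral abscissa $\alpha(T)$ is the largest real part
of an eigenvalue, and the eigenvalues attaining it are called rightmost.
We define $\alpha(A)$ in the same way. The pseudospectral abscissa is
$\alpha_\ve(T)=\sup\{\Re z:\|T(z)^{-1}\|>\ve^{-1}\}$.

The fundamental solution $\Psi$ of~(\ref{eq-dde}) vanishes for $t<0$ and
has $\Psi(0)=I$. Its Laplace transform is $T(z)^{-1}$~\cite{HVL}. If
$\alpha(T)<0$, this gives the lower bound of~\cite[\S5]{HB},
\begin{equation}\label{eq-HB}
 \sup_{t\ge0}\|\Psi(t)\|\ge x\,\|T(x+iy)^{-1}\|\qquad(x>0,\ y\in\bbR).
\end{equation}
For fixed $n$, $r$, and $\beta>0$, and for $0<\delta\le1$, the worst-case
transient growth is
\[
 M(\delta)=\sup\Big\{\sup_{t\ge0}\|\Psi(t)\|:\
 \tau\|A\|\le\beta,\ \tau\|B\|\le\beta,\
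 \operatorname{rank}B\le r,\ \tau\alpha(T)\le-\delta\Big\}.
\]
We write $M_0(\delta)$ for the same supremum with the further constraint
$\alpha(A)\le0$. An empty supremum is zero.

For every $\lambda\in\bbC$,
\[
 \tau T(\lambda+z/\tau)
 =zI-\tau(A-\lambda I)-\tau e^{-\tau\lambda}Be^{-z}.
\]
So we take $\tau=1$ from now on, and in studying a rightmost eigenvalue
we may move it to the origin. The next proposition is a uniform version
of the usual residue expansion of $\Psi$.

\begin{proposition}\label{prop-growth}
Let $\mathcal S$ be a compact set of pairs $(A,B)$ with $\alpha(T)\le0$,
and let $d\ge1$. Suppose that, for each pair in $\mathcal S$, every
eigenvalue of $T$ on the imaginary axis has multiplicity at most $d$.
Then there is a constant $K$ such that
$\sup_t\|\Psi(t)\|\le K\delta^{1-d}$ whenever $(A,B)\in\mathcal S$,
$0<\delta\le1$, and $\alpha(T)\le-\delta$.
\end{proposition}
\begin{proof}
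By compactness it is enough to work near one pair
$(A_0,B_0)\in\mathcal S$. The corresponding $T_0$ has finitely many
eigenvalues in any right half-plane. Let $\lambda_j$ be those on the
imaginary axis, if any, and let $d_j\le d$ be their multiplicities.
Choose $0<\eta<1/4$ so that the disks $|z-\lambda_j|\le\eta$ are disjoint
and $T_0$ has no other eigenvalue with $x\ge-2\eta$. On the set
\[
 \Omega=\{z: x\ge-2\eta,\ |z-\lambda_j|\ge\eta/2\text{ for all }j\}
\]
we have $\|T_0(z)^{-1}\|=O((1+|z|)^{-1})$. By a Neumann series, the same
bound holds uniformly for $(A,B)$ near $(A_0,B_0)$. By Rouch\'e's
theorem, $\det T$ has exactly $d_j$ zeros in $|z-\lambda_j|<\eta/2$ if
the neighborhood is small enough.

The Laplace transform of $\Psi(t)-e^{-t}I$ is
$(z+1)^{-1}T(z)^{-1}(I+A+Be^{-z})$, which is $O((1+|z|)^{-2})$ on
$\Omega$. Moving the inversion contour to $x=-2\eta$ gives
\[
 \Psi(t)=O(e^{-2\eta t})+\sum_j\frac1{2\pi i}
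 \int_{|z-\lambda_j|=\eta}T(z)^{-1}e^{zt}\,dz .
\]
In the $j$th disk write $T(z)^{-1}=H(z)/\prod_{l=1}^{d_j}(z-\zeta_l)$,
where the $\zeta_l$ are the zeros of $\det T$. The function $H$ is
analytic in the disk and uniformly bounded on its boundary, so each of
its derivatives is uniformly bounded on $|z-\lambda_j|\le\eta/2$. The
$j$th term is the divided difference of $H(z)e^{zt}$ at the $\zeta_l$.
By the Hermite--Genocchi formula, it is bounded by the largest norm of
the derivative of order $d_j-1$ on their convex hull, where
$x\le-\delta$. Hence it is
$O((1+t)^{d-1}e^{-\delta t})=O(\delta^{1-d})$.
\end{proof}

The conditions $\operatorname{rank}B\le r$, $\alpha(A)\le0$, and
$\alpha(T)\le0$ are closed, the last by Hurwitz's theorem. Bounds on
multiplicities will therefore give bounds on $M$ and $M_0$.

The determinant of $T$ has the form
\begin{equation}\label{eq-F}
 F(z)=p(z)+\sum_{j=1}^rp_j(z)e^{-jz},\qquad
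 p\text{ monic of degree }n,\quad \deg p_j<n,
\end{equation}
where $p(z)=\det(zI-A)$ and in fact $\deg p_j\le n-j$. For any function
of the form~(\ref{eq-F}) we put
\[
 h=F'/F,\qquad g=F'/F-p'/p .
\]
Uniformly as $|z|\to\infty$ in $x\ge0$, we have
\begin{equation}\label{eq-asym}
 F(z)/p(z)=1+O(e^{-x}/|z|),\qquad g(z)=O(e^{-x}/|z|).
\end{equation}
We will often use the maximum principle in the following form: a bounded
analytic function on a half-plane is bounded by the supremum of its
boundary values. Our first use gives a classical inequality of
Hermite--Biehler type (compare~\cite[Chapter VII]{Levin}).

\begin{lemma}\label{lem-HB}
If $F$ has the form~(\ref{eq-F}) and no zeros in $x>0$, then
\[
 |F(-x+iy)|\le e^{rx}|F(x+iy)|
 \quad\text{and}\quad \Re h(x+iy)\ge-r/2\qquad(x>0).
\]
\end{lemma}
\begin{proof}
The meromorphic function $e^{-rz}\overline{F(-\bar z)}/F(z)$ has modulus
one on the imaginary axis, so any singularities there are removable. It
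is analytic in $x>0$, and it is bounded there by~(\ref{eq-asym}), because
its numerator is $O(|z|^n)$. The maximum principle gives the first
inequality. For $x_0>0$, apply this inequality to $F(\cdot+x_0)$, which
also has the form~(\ref{eq-F}). Taking logarithms, dividing by $2x$, and
letting $x\to0$ gives $\Re h(x_0+iy)\ge-r/2$.
\end{proof}

\section{Upper bounds for equations with a stable undelayed part}
\label{sec-stable}

We begin with the setting of~\cite[\S4]{HB}. The proof tests a
logarithmic derivative against a nonnegative band-limited function, a
device also used to bound multiplicities of zeros of the zeta
function~\cite{GG}.

\begin{theorem}\label{thm-stable}
If $\alpha(A)\le0$ and $\alpha(T)\le0$, then every eigenvalue of $T$ on
the imaginary axis has multiplicity at most $n+r-1$. Consequently
\[
 M_0(\delta)\le K\delta^{-(n+r-2)}\qquad(0<\delta\le1),
\]
where $K$ depends only on $n$ and $\beta$.
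\end{theorem}
\begin{proof}
After an imaginary shift the eigenvalue is $0$. Let $d$ be its
multiplicity and let $F=\det T$. The entire function
$k(z)=(e^z-2+e^{-z})/z^2$ satisfies $0\le k(iy)\le k(0)=1$ and
$\int_\bbR k(iy)\,dy=2\pi$. For $\eta>0$, the product $g(\eta+z)k(z)$ is
analytic in $x\ge0$, and it is $O(|z|^{-3})$ there by~(\ref{eq-asym}).
Its integral over the imaginary axis is therefore zero, and
\[
 \int_\bbR\Big(\Re h(\eta+iy)+\frac r2\Big)k(iy)\,dy
 =\int_\bbR\Big(\Re\frac{p'}p(\eta+iy)+\frac r2\Big)k(iy)\,dy
 \le\pi(n+r).
\]
Here we used that each zero of $p$ contributes a Poisson kernel of mass
$\pi$.

The integrand on the left is nonnegative by Lemma~\ref{lem-HB}. Near the
origin $h(z)=d/z+O(1)$, so for small $\rho$ the interval $|y|\le\rho$
contributes $\pi d+O(\rho)$ in the limit $\eta\to0$. There is also an
$R$, independent of $\eta$, such that $|h(\eta+iy)|\le1/4$ for
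$|y|\ge R$. Letting $\eta\to0$ and then $\rho\to0$, we obtain
\[
 \pi d+\frac14\int_{|y|\ge R}k(iy)\,dy\le\pi(n+r).
\]
Thus $d<n+r$. Proposition~\ref{prop-growth} gives the bound on $M_0$.
\end{proof}

\begin{remark}\rm
For $r=1$ the exponent is $n-1$, which is already attained with $B=0$.
So a delay term of rank one does not increase the worst-case exponent
when $A$ is stable. With no assumption on $A$, the examples
of~\cite{MBN} raise it to $2n-1$.
\end{remark}

\section{Upper bounds for general delay differential equations}
\label{sec-upper}

Throughout this section $F$ is any function of the form~(\ref{eq-F}),
with $1\le r\le n$, that has no zeros in $x>0$. We assume nothing about
the size of its coefficients or the location of the zeros of $p$. The
letters $C,C_1,C_2,\dots$ denote absolute constants.

The argument has three steps. We first show that $F$ is comparable to
$p$ along most horizontal lines. Next we use the periodicity of $e^{-z}$
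to extend the resulting upper bound to all lines. Finally we show that a
zero of high multiplicity makes $F$ too small on too long an interval.

Let $a_l+ib_l$, $1\le l\le n$, be the zeros of $p$, and put
\[
 s_l=1+|a_l|,\qquad q(z)=\prod_{l=1}^n(z+s_l-ib_l).
\]
For $x\ge0$, the $l$th factor of $q$ has modulus at least
$\max\{1,|z-a_l-ib_l|\}$. Hence $|p|\le|q|$ and $|p'|\le n|q|$ there.

\begin{lemma}\label{lem-schwarz}
If $x>0$ and $p(z)\ne0$, then
\[
 |g(z)|\le2e^{-x}\,\Big|\frac{q(z)}{p(z)}\Big|\,|h(z)+2n| .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem-HB} gives $\Re h\ge-n$. So $\sigma=h/(h+2n)$ is analytic
in $x>0$, with $|\sigma|\le1$. The function
\[
 G=\frac{(p'+2np)\sigma-p'}{q}=\frac{2n\,p\,g}{q\,(h+2n)}
\]
is analytic there too, and the first expression shows that $|G|\le4n$.
The second expression, together with $|h+2n|\ge n$ and~(\ref{eq-asym}),
shows that $e^zG(z)$ is bounded for large $|z|$. It is therefore bounded
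in the whole half-plane, and the maximum principle gives
$|e^zG(z)|\le4n$.
\end{proof}

\begin{lemma}\label{lem-good}
There is a set $Y\subset\bbR$ that omits at most $16n$ points of each
progression $\theta+2\pi\bbZ$ and for which
\[
 e^{-6n-x/2}\,|q(z)|\le|F(z)|\le e^{6n}\,|q(z)|
 \qquad(x\ge3,\ y\in Y).
\]
\end{lemma}
\begin{proof}
We first compare one factor of $q$ with the corresponding factor of $p$.
Drop the subscript $l$, let $x\ge1$, and put $v=y-b\ne0$. Considering
the two signs of $a$ separately gives
\[
 (x+s)^2-(x-a)^2=(s+a)(2x+s-a)\le6sx .
\]
It follows that
\begin{align*}
 \frac1x\log\Big|\frac{z+s-ib}{z-a-ib}\Big|
 &\le\frac1{2x}\log\Big(1+\frac{6sx}{(x-a)^2+v^2}\Big)\\
 &\le\frac3{2s}\log\Big(1+\frac{2s^2}{v^2}\Big)+\frac{27s}{s^2+9v^2}
 =:\omega(v).
\end{align*}
Indeed, for $x\ge s/3$ the first term of $\omega$ suffices, because
$x^{-1}\log(1+cx)$ decreases in $x$. For $1\le x<s/3$ we have
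$|a|=s-1>2s/3$, so $|x-a|\ge s/3$, and the second term suffices because
$\log(1+t)\le t$. The function $\omega$ is even and decreases in $|v|$,
and its integral is $3\sqrt2\,\pi+9\pi<14\pi$.

Let $Y$ consist of those $y$ for which
\[
 |y-b_l|\ge2\pi\ \text{ for all }l,
 \qquad\text{and}\qquad\sum_{l=1}^n\omega_l(y-b_l)\le\frac12 .
\]
At most $2n$ points of $\theta+2\pi\bbZ$ violate the first condition.
The sum of $\omega_l(y-b_l)$ over the remaining points is at most
$(2\pi)^{-1}\int\omega_l<7$. So at most $14n$ of them violate the second
condition.

If $y\in Y$ and $x\ge3$, then $1\le|q/p|\le e^{x/2}$ and $|p'/p|\le n$.
Lemma~\ref{lem-schwarz} gives $|g|\le2e^{-x/2}(|g|+3n)$. Since
$2e^{-x/2}<1/2$, we get $|g|\le12ne^{-x/2}$. Now $\Re g$ is the
$x$-derivative of $\log|F/p|$, and $F/p\to1$ as $x\to\infty$. Hence
$\big|\log|F/p|\big|\le24ne^{-3/2}<6n$, and the lemma follows.
\end{proof}

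\begin{lemma}\label{lem-global}
There is a point $z_0$ with $\Re z_0=3n$ and $|z_0|\le51n$ such that
\[
 |F(z)|\le e^{C_1n}\,|F(z_0)|\,|1+z/n|^n\qquad(x\ge0).
\]
\end{lemma}
\begin{proof}
One of the $16n+1$ numbers $2\pi k$, $|k|\le8n$, belongs to $Y$. Call it
$y_0$ and put $z_0=3n+iy_0$. Then $|z_0|\le51n$, and
$|q(z_0)|\le e^{8n}|F(z_0)|$ by Lemma~\ref{lem-good}. Every factor of
$q(z_0)$ has modulus at least $3n$, so
\[
 |q(z)|\le|q(z_0)|\Big(1+\frac{|z-z_0|}{3n}\Big)^n .
\]
For $y\in Y$ with $|y|\le36\pi n$, the inequality $\Re h\ge-r/2$ and
Lemma~\ref{lem-good} now give
\begin{equation}\label{eq-nodes}
 |F(iy)|\le e^{3r/2}|F(3+iy)|\le e^{8n}|q(3+iy)|\le e^{C_2n}|F(z_0)| .
\end{equation}

Write an arbitrary real number as $y=\theta+2\pi k$, with
$0\le\theta<2\pi$ and $k\in\bbZ$. For fixed $\theta$, the value
$F(i\theta+2\pi ik)$ is a polynomial of degree $n$ in the integer $k$.
There are integers $0\le k_0<\dots<k_n\le17n$ with
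$\theta+2\pi k_j\in Y$, and~(\ref{eq-nodes}) holds at these points. Since
$\prod_{l\ne j}|k_j-k_l|\ge j!\,(n-j)!$, Lagrange interpolation gives
\[
 |F(iy)|\le e^{C_2n}|F(z_0)|\,\frac{2^n(|k|+17n)^n}{n!}
 \le e^{C_1n}|F(z_0)|\,|1+iy/n|^n .
\]
In the last step we used $n!\ge(n/e)^n$ and $|k|\le1+|y|$. The function
$F(z)/(1+z/n)^n$ is bounded and analytic in $x\ge0$, so the maximum
principle completes the proof.
\end{proof}

We can now prove the main upper bound. The remaining step is modeled on
the square-root bound of Borwein, Erd\'elyi, and K\'os~\cite{BEK} for
the multiplicity of the zero at $1$ of a polynomial with bounded
coefficients. Lemma~\ref{lem-global} takes the place of their hypothesis
on the coefficients.

\begin{theorem}\label{thm-upper}
There is an absolute constant $C$ such that, for every
equation~(\ref{eq-dde}), each rightmost eigenvalue of $T$ has
multiplicity at most $Cn\sqrt r$. Consequently
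\[
 M(\delta)\le K\delta^{1-Cn\sqrt r}\qquad(0<\delta\le1),
\]
where $K$ depends only on $n$ and $\beta$.
\end{theorem}
\begin{proof}
Move the eigenvalue to $0$, let $d$ be its multiplicity, and let
$F=\det T$. With $z_0$ as in Lemma~\ref{lem-global}, put
\[
 L=e^{C_1n}|F(z_0)|,\qquad f(z)=\frac{F(z)}{L(1+z/n)^n}.
\]
Then $|f|\le1$ in $x\ge0$, and $|f(z_0)|\ge e^{-C_3n}$.
Lemmas~\ref{lem-HB} and~\ref{lem-global} show that
\[
 |F(z)|\le Le^{r|z|}(1+|z|/n)^n\le Le^{2r|z|}\qquad(z\in\bbC).
\]
Applying the maximum principle to $F(z)/z^d$ on the disk $|z|\le d/r$,
we find that $|F(z)|\le Le^{2d}(r|z|/d)^d$ there. In particular,
\[
 |f(iy)|\le e^{-d}\qquad\text{for }|y|\le\rho:=\min\{n,\,e^{-3}d/r\}.
\]
On this interval the Poisson kernel
$P_{z_0}(y)=\Re z_0/(\pi|z_0-iy|^2)$ is at least $3/(52^2\pi n)$.
Because $\log|f|$ is subharmonic and nonpositive,
\[
 -C_3n\le\log|f(z_0)|\le\int_\bbR P_{z_0}(y)\log|f(iy)|\,dy
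 \le-\frac{6\,d\rho}{52^2\pi n}.
\]
Thus $d\rho\le C_4n^2$. Either $\rho=n$ and $d\le C_4n$, or
$d^2\le e^3C_4n^2r$. This proves the first assertion, and
Proposition~\ref{prop-growth} gives the second.
\end{proof}

\begin{remark}\rm
The number~(\ref{eq-PS}) is greater than $nr/2$. So once $r$ exceeds an
absolute constant, an eigenvalue of that multiplicity is never
rightmost. This is the opposite of what happens for $r=1$~\cite{MBN}.
\end{remark}

\section{Lower bounds}
\label{sec-lower}

To see that $n\sqrt r$ is attained, we start from the rational function
$(z/(z+2b))^D$, whose only zero is a $D$-fold zero at the origin. It
equals one plus the Laplace transform of a sum of Laguerre functions. We
replace that sum by a piecewise polynomial with integer breakpoints and
the same first $D$ moments. With $J$ pieces of degree less than $m$, the
error is exponentially small even when $D$ is of order $m\sqrt J$. The
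square root is analogous to the one that occurs when polynomials are
sampled at equally spaced points~\cite{CR}.

Fix integers $900\le J\le m$ and put
\[
 D=\lfloor m\sqrt J/30\rfloor,\qquad b=8D/J .
\]
These choices imply
\begin{equation}\label{eq-params}
 m\le D\le m^{3/2}/2,\qquad 8\le b\le m/2,\qquad bD\le m^2/100 .
\end{equation}
A hat denotes the Laplace transform. We work in the real Hilbert space
$L^2((0,\infty),e^{2bs}ds)$, with norm $\|\cdot\|_b$. Let $\calK$ be the
span of $s^ke^{-2bs}$, $0\le k<D$, and let $P$ be the orthogonal
projection onto $\calK$. The inner product of $\psi$ with $s^ke^{-2bs}$
is $(-1)^k\hat\psi^{(k)}(0)$. So prescribing $P\psi$ is the same as
prescribing the first $D$ Taylor coefficients of $\hat\psi$ at $0$.

The Laguerre polynomials $L_k$~\cite[\S5.1]{Szego} give the orthonormal
basis $\ell_k(s)=\sqrt{2b}\,e^{-2bs}L_k(2bs)$, $0\le k<D$, of $\calK$,
and
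\begin{equation}\label{eq-laguerre}
 \hat\ell_k(z)=\frac{\sqrt{2b}\,z^k}{(z+2b)^{k+1}},\qquad
 \sum_{k=0}^\infty\ell_k(s)t^k=\frac{\sqrt{2b}}{1-t}\,e^{-2bs/(1-t)}
 \quad(|t|<1).
\end{equation}
For $f\in\calK$, define $Sf$ as follows. On $(j-1,j]$, for $j=1,\dots,J$,
it is the Taylor polynomial of $f$ at $j$ of degree $m-1$. On
$(J,\infty)$ it is zero.

\begin{lemma}\label{lem-taylor}
Let $\eta=2m^3e^{-m}$. For every $f\in\calK$,
\[
 \|f-Sf\|_b\le\eta\|f\|_b
 \qquad\text{and}\qquad
 \int_0^\infty e^{bs}|f-Sf|\,ds\le\eta\|f\|_b .
\]
\end{lemma}
\begin{proof}
On the circle $|t|=\rho<1$ we have $\Re(1-t)^{-1}\ge(1+\rho)^{-1}$.
Differentiating the generating function in~(\ref{eq-laguerre}) and using
Cauchy's estimate, we get
\[
 |\ell_k^{(j)}(s)|\le\sqrt{2b}\,(2b)^j\rho^{-k}(1-\rho)^{-j-1}
 e^{-2bs/(1+\rho)}\qquad(s\ge0).
\]
Let $k<D$. Taking $j=0$ and $\rho=1/3$, and using $bJ=8D$
and~(\ref{eq-params}), gives
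\[
 e^{bs}|\ell_k(s)|\le\sqrt{2b}\,3^De^{-4D}e^{-b(s-J)/2}
 \le me^{-m}e^{J-s}\qquad(s\ge J).
\]
Next take $j=m$ and $\rho=D/(D+m)$, so that $\rho^{-k}\le e^m$ and
$(1-\rho)^{-1}\le2D/m$. Since $m!\ge(m/e)^m$ and $4e^2/100<1/e$,
\[
 \frac{|\ell_k^{(m)}(s)|}{m!}
 \le\sqrt{2b}\,\frac{2D}m\Big(\frac{4e^2bD}{m^2}\Big)^me^{-bs}
 \le me^{-m}e^{-bs}.
\]
Each Taylor polynomial is centered at the right end of its interval, so
the last expression also bounds $|\ell_k(s)-S\ell_k(s)|$ for $s\le J$.
Expanding $f$ in the $\ell_k$ and using $\sqrt D\le m$, we obtain
\[
 e^{bs}|f(s)-Sf(s)|\le m^2e^{-m}\|f\|_b\min\{1,e^{J-s}\}\qquad(s>0).
\]
The last factor has $L^1$ and $L^2$ norms at most $J+1\le2m$.
\end{proof}

Let $\mathcal E$ be the space of functions $\sum_{j=0}^Jc_j(z)e^{-jz}$,
where the $c_j$ are real polynomials of degree less than $m$. Integration
by parts shows that $z^m\widehat{Sf}(z)\in\mathcal E$ for every
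$f\in\calK$.

\begin{lemma}\label{lem-quasi}
There is a function $F_0\in z^m+\mathcal E$ that has a zero of order
exactly $m+D$ at the origin and no other zero in $x\ge0$. Moreover, the
map taking an element of $\mathcal E$ to its first $m+D$ Taylor
coefficients at $0$ is onto $\bbR^{m+D}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem-taylor}, the operator $PS$ on $\calK$ satisfies
$\|I-PS\|\le\eta<1/2$. So it is invertible, and its inverse has norm at
most $2$. In particular, the first $D$ Taylor coefficients of
$\widehat{Sf}$ can be prescribed. Since $\mathcal E$ contains
$z^m\widehat{Sf}$ and all real polynomials of degree less than $m$, the
second assertion follows.

Let $\phi=-\sqrt{2b}\sum_{k<D}\ell_k$. Then $\|\phi\|_b=\sqrt{2bD}\le m$,
and summing a geometric series gives
\[
 1+\hat\phi(z)=N(z):=\Big(\frac z{z+2b}\Big)^D .
\]
Choose $f\in\calK$ with $PSf=\phi$, so that $\|f\|_b\le2m$, and put
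$E=1+\widehat{Sf}$. Since $P(Sf-\phi)=0$, the difference $E-N$ vanishes
to order at least $D$ at $0$. To estimate it, write
\[
 Sf-\phi=(Sf-f)+P(f-Sf).
\]
For $x\ge-b$, the transform of the first term is at most $\eta\|f\|_b$
by Lemma~\ref{lem-taylor}. In the same half-plane
$|\hat\ell_k|\le\sqrt{2/b}\le1$, so the transform of the second term is
at most $\sqrt D\,\eta\|f\|_b$. Hence
\[
 |E(z)-N(z)|\le8m^5e^{-m}<1/2\qquad(x\ge-b).
\]
The quotient $(E-N)/N$ is analytic and bounded in $x\ge-b$, and $|N|=1$
on the line $x=-b$. The maximum principle gives $|E-N|\le|N|/2$
throughout the half-plane. So $E$ has the same zeros there as $N$, with
the same multiplicities, and we may take $F_0=z^mE$.
\end{proof}

The function $F_0$ involves $J$ different delays. In the next proof we
reduce these to one delay at the cost of $J$ additional unknowns.

\begin{theorem}\label{thm-lower}
For all $1\le r\le n$ there are $A,B\in\bbR^{n\times n}$, with
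$\operatorname{rank}B\le r$, such that $0$ is the only eigenvalue of $T$
in $x\ge0$ and its index is
\[
 \nu\ge\max\{n,\ n\sqrt r/100\}.
\]
Consequently there are $\beta_0,K'>0$, depending only on $n$, such that
for $\beta\ge\beta_0$,
\[
 M(\delta)\ge K'\delta^{1-\nu}\qquad(0<\delta\le1).
\]
\end{theorem}
\begin{proof}
If $r\le10^4$, take $B=0$ and let $A$ be a nilpotent Jordan block.
Otherwise put $J=\min\{r,\lfloor n/2\rfloor\}$ and $m=n-J$. Then
$900\le J\le m$, $m\ge n/2$, and $J\ge0.49r$. Therefore
\[
 \nu:=m+D\ge m\sqrt J/30\ge n\sqrt r/100\ge n .
\]
For $\kappa\ge0$ and real polynomials $c_j$ of degree less than $m$,
consider
\[
 F_\kappa(z)=z^m+\sum_{j=0}^Jc_j(z)\Big(\frac{e^{-z}}{1+\kappa z}\Big)^j .
\]
The requirement that $F_\kappa$ vanish to order $\nu$ at $0$ is a real
linear system for the coefficients of the $c_j$. This system depends
continuously on $\kappa$, and by Lemma~\ref{lem-quasi} it has full row
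rank at $\kappa=0$. For small $\kappa$ we can therefore choose solutions
that converge, as $\kappa\to0$, to the coefficients of the function
$F_0$ in that lemma.

We have $|e^{-z}/(1+\kappa z)|\le1$ for $x\ge0$. So the zeros of
$F_\kappa$ in that half-plane lie in a disk about $0$ that does not
depend on small $\kappa$. On this disk $F_\kappa/z^\nu$ converges
uniformly to $F_0/z^\nu$, which has no zeros in $x\ge0$. We may thus fix
$\kappa>0$ such that $F_\kappa/z^\nu$ has no zeros in $x\ge0$.

Now consider the equations
\begin{align*}
 w^{(m)}(t)&=-c_0(d/dt)\,w(t)-v_1(t-1),\\
 \kappa\dot v_j(t)&=-v_j(t)+c_j(d/dt)\,w(t)+v_{j+1}(t-1),
 \qquad j=1,\dots,J,
\end{align*}
where $v_{J+1}=0$. In the unknowns
$u=(w,\dot w,\dots,w^{(m-1)},v_1,\dots,v_J)^T$ they form a real
system~(\ref{eq-dde}) of size $n$, in which $B$ has only $J\le r$ nonzero
columns. Let $z\ne-1/\kappa$, and let $e_1,\dots,e_n$ be the coordinate
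vectors. In the linear system $T(z)u=\gamma e_m$, the rows other than the
$m$th determine $u$ from its first entry $w$, through
\[
 u_l=z^{l-1}w\quad(l\le m),\qquad
 (1+\kappa z)v_j=c_j(z)w+e^{-z}v_{j+1}.
\]
The $m$th row then reads $F_\kappa(z)w=\gamma$. Hence $T(z)$ is singular
exactly when $F_\kappa(z)=0$, and $T(z)^{-1}$ has the entry
$e_1^TT(z)^{-1}e_m=1/F_\kappa(z)$. The same elimination with an arbitrary
right-hand side shows that $F_\kappa T^{-1}$ is analytic at $0$. So $0$
is the only eigenvalue in $x\ge0$, and its index is $\nu$.

In either case, the pair $(A-\delta I,e^{-\delta}B)$ has characteristic
matrix $T(z+\delta)$ and spectral abscissa $-\delta$. Both of its norms
are at most $1+\|A\|+\|B\|$, and we let $\beta_0$ be the largest of these
numbers over $r\le n$. By~(\ref{eq-HB}), the fundamental solution
$\Psi_\delta$ of this pair satisfies
\[
 \sup_{t\ge0}\|\Psi_\delta(t)\|\ge\delta\,\|T(2\delta)^{-1}\|
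 \ge K'\delta^{1-\nu},
\]
because $\delta^\nu\|T(2\delta)^{-1}\|$ extends to a positive continuous
function on $[0,1]$.
\end{proof}

\begin{remark}\rm
The same results determine the worst behavior of the pseudospectral
abscissa. For a fixed $T$, let $\nu$ be the largest index of a rightmost
eigenvalue. The inverse $T^{-1}$ is bounded on $x\ge\alpha(T)$ away from
the finitely many rightmost eigenvalues. Its Laurent expansions at these
points show that $\alpha_\ve(T)-\alpha(T)$ is of exact order
$\ve^{1/\nu}$ as $\ve\to0$. By Theorems~\ref{thm-upper}
and~\ref{thm-lower}, the smallest possible H\"older exponent $1/\nu$ is
of order $1/(n\sqrt r)$. For matrices it is $1/n$.
\end{remark}

We have not optimized the constants, and Theorem~\ref{thm-lower} improves
on the multiplicity $2n$ of~\cite{MBN} only when $r$ is large. The
following example shows that $2n$ is already exceeded for $n=2$.

\begin{example}\rm
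Let $\tau=1$ and
\[
 A=\frac12\begin{bmatrix}5&-3\\3&5\end{bmatrix},\qquad
 B=\frac12\begin{bmatrix}13&21\\-3&-5\end{bmatrix}.
\]
With $p(z)=z^2-5z+17/2$, we have
\[
 \det T(z)=p(z)-4(z+2)e^{-z}-\tfrac12e^{-2z}=\tfrac1{30}z^5+O(z^6).
\]
Since $T(0)\ne0$, its adjugate is nonzero, and the eigenvalue $0$ has
index five.

We check that this eigenvalue is rightmost. The P\'olya--Szeg\H{o}
bound~\cite{PS}, as restated in~\cite[Proposition 2.3]{MBN}, says for
this determinant that each strip $|y|\le R$, $R\ge0$, contains at most
$5+2R/\pi$ zeros, counted with multiplicity. So there is no other real
zero. Nonreal zeros come in conjugate pairs, so they all have
$|y|\ge\pi$. A zero with $x\ge0$ and $y\ge\pi$ would satisfy
\[
 e^x|p(z)|\le4|z+2|+\tfrac12 .
\]
This fails at $x=0$, because with $v=|iy+2|>3.7$ we have
\[
 |p(iy)|^2-(4v+\tfrac12)^2=(v^2-8)^2-4v-8>0 .
\]
The zeros of $p$ are $(5\pm3i)/2$, so the logarithmic $x$-derivative of
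$e^x|p(z)|$ is at least $1-(2y-3)^{-1}-(2y+3)^{-1}>1/3$. That of
$4|z+2|+\frac12$ is at most $1/(2y)<1/3$. Hence the inequality fails for
all $x\ge0$.

By~(\ref{eq-HB}), the stable $2\times2$ systems
$(A-\delta I,e^{-\delta}B)$ have transient growth at least of order
$\delta^{-4}$. With bounded coefficients, a $2\times2$ ODE is limited to
order $\delta^{-1}$, and by Theorem~\ref{thm-stable} a $2\times2$ DDE
with stable $A$ is limited to order $\delta^{-2}$.
\end{example}

\section{Conclusion}
\label{sec-conc}

For $n$ linear equations with one delay and a delay matrix of rank at
most $r$, the largest multiplicity and the largest index of a rightmost
eigenvalue are both of order $n\sqrt r$. This gives the order of the
worst-case exponent of transient growth for a small stability margin and
a sufficiently large bound on the coefficients, and the lower bound
of~\cite{HB} detects growth of this order. Stability of the undelayed
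part reduces the exponent to at most $n+r-2$. We have not determined the
best constant in front of $n\sqrt r$, nor how large the coefficients must
be to reach this order.

\begin{thebibliography}{99}

\bibitem{BEK}
{\sc P.~Borwein, T.~Erd\'elyi, and G.~K\'os},
{\em Littlewood-type problems on $[0,1]$},
Proc. London Math. Soc., 79 (1999), pp.~22--46.

\bibitem{BMN}
{\sc I.~Boussaada, G.~Mazanti, and S.-I.~Niculescu},
{\em The generic multiplicity-induced-dominancy property from retarded to
neutral delay-differential equations: When delay-systems characteristics
meet the zeros of Kummer functions},
C. R. Math., 360 (2022), pp.~349--369.

\bibitem{BN}
{\sc I.~Boussaada and S.-I.~Niculescu},
{\em Characterizing the codimension of zero singularities for time-delay
systems}, Acta Appl. Math., 145 (2016), pp.~47--88.

\bibitem{CR}
{\sc D.~Coppersmith and T.~J.~Rivlin},
{\em The growth of polynomials bounded at equally spaced points},
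SIAM J. Math. Anal., 23 (1992), pp.~970--983.

\bibitem{FMBCN}
{\sc S.~Fueyo, G.~Mazanti, I.~Boussaada, Y.~Chitour, and S.-I.~Niculescu},
{\em On the pole placement of scalar linear delay systems with two
delays}, arXiv:2204.12821, 2022.

\bibitem{GG}
{\sc D.~A.~Goldston and S.~M.~Gonek},
{\em A note on $S(t)$ and the zeros of the Riemann zeta-function},
Bull. London Math. Soc., 39 (2007), pp.~482--486.

\bibitem{HVL}
{\sc J.~K.~Hale and S.~M.~Verduyn Lunel},
{\em Introduction to Functional Differential Equations},
Springer, New York, 1993.

\bibitem{HB}
{\sc A.~Hood and D.~Bindel},
{\em Pseudospectral bounds on transient growth for higher order and
constant delay differential equations}, arXiv:1611.05130, 2016.

\bibitem{Levin}
{\sc B.~Ja.~Levin},
{\em Distribution of Zeros of Entire Functions}, revised ed.,
AMS, Providence, RI, 1980.

\bibitem{MBN}
{\sc G.~Mazanti, I.~Boussaada, and S.-I.~Niculescu},
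{\em Multiplicity-induced-dominancy for delay-differential equations of
retarded type}, J. Differential Equations, 286 (2021), pp.~84--118.
Numbering as in arXiv:2002.06128.

\bibitem{PS}
{\sc G.~P\'olya and G.~Szeg\H{o}},
{\em Problems and Theorems in Analysis I}, Springer, Berlin, 1972,
Part Three, Problem 206.2.

\bibitem{Szego}
{\sc G.~Szeg\H{o}},
{\em Orthogonal Polynomials}, 4th ed., AMS, Providence, RI, 1975.

\bibitem{TE}
{\sc L.~N.~Trefethen and M.~Embree},
{\em Spectra and Pseudospectra}, Princeton University Press,
Princeton, NJ, 2005.

\bibitem{VL}
{\sc C.~Van Loan},
{\em The sensitivity of the matrix exponential},
SIAM J. Numer. Anal., 14 (1977), pp.~971--981.

\end{thebibliography}

\end{document}
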